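# What binning the variogram costs in the presence of trend

Claude

*Autonomous unpublished manuscript*

An unknown trend biases the empirical variogram, and one remedy is to model the bias after the squared differences have been averaged by lag. We determine how far any such remedy can go. We consider a parametric short-range Gaussian field on a subset of the grid $\{1,\dots,N\}^d$, a fixed finite set of lags, and a trend of Hölder smoothness $\alpha>1$ and amplitude $L=N^\theta$, $0\le\theta<\alpha$. With $n\asymp N^d$ sites, the minimax error from the variogram cloud is of order $n^{-1/2}+L^2N^{-2\alpha}$. For all functions of the binned variogram we prove a lower bound with two further terms, governed by the sites that have a neighbor on one side only. Given enough lags, the bound is attained on cubes, on capsule-shaped windows and, for $\alpha<1+d/2$, on grids with randomly missing sites. For bounded amplitude, binning on a smooth convex window preserves the rate at every smoothness if and only if $d\le8$. In the plane, with $L=N$ and $\alpha=3/2$, deleting any fixed fraction of the sites at random slows the binned rate, conditional on the design, from $n^{-1/2}$ to $n^{-1/4}$. Certain deterministic deletions destroy uniform consistency. The cloud keeps the rate $n^{-1/2}$ in both cases.

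Keywords and phrases: Edge effect, Hölder class, Minimax rate, Missing data, Variogram cloud.

## 1. INTRODUCTION

We study what an empirical variogram can reveal about spatial dependence when the data contain a trend. The observations follow

$$y(x)=g(x)+\epsilon(x),\qquad x\in\mathcal X,\tag{1}$$

where $\mathcal X$ is a set of $n$ sites in $\{1,\dots,N\}^d$, $g$ is smooth but unknown, and $\epsilon$ is a centered stationary Gaussian field with covariance $C(h;\phi)$. The target is $\phi$. The squared differences of pairs of observations form the variogram cloud. Their averages at each lag form the binned variogram, which is the summary usually plotted and fitted.

Difference-based methods for (1) can be sorted by when they deal with the trend. Methods of the first kind filter the data and then average, an idea that goes back at least to Matheron [11]. With independent errors they attain the minimax rate for the variance on lattices [3, 12, 17]. For dependent errors in one dimension, Azaïs et al. [1] and Chan [4] give conditions under which a trend, possibly of growing size, leaves such estimators undisturbed.

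Methods of the second kind average first. Hall and Van Keilegom [8] treat the contribution of the trend to the binned variogram, examined earlier in [14], as negligible. Tong and Wang [15] remove it by regression on the squared lag; see [6] for a combination with higher-order filters. Bliznyuk, Carroll, Genton and Wang [2] carry this correction over to dependent errors in any dimension. They establish consistency and find in simulations that the correction withstands large multiples of the trend. They also show that, on an equally spaced design, their least squares fits to the cloud and to the binned variogram coincide.

That coincidence concerns one fitting criterion. We ask whether the two summaries are equally informative: can some correction applied after binning always match the best use of the cloud? We know of no earlier lower bound for this problem. Without a trend, least squares on finitely many bins already gives the parametric rate [10], and the classical edge bias of sample covariances can be removed by reweighting or tapering [5, 7].

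For a fixed finite set of lags, and in the worst case over a Hölder class of trends, the answer is no. The loss comes from an interaction between the slope of the trend and its small-scale roughness. The interaction cancels at sites with neighbors on both sides and survives at corners, boundaries and gaps. We bound the resulting loss from below by one eigenvalue of the design and give matching estimators in the main cases.

Section 2 contains the assumptions, the benchmark rate and the general lower bound. Section 3 treats cubes, curved windows and incomplete grids, and Section 4 compares them in the plane. Section 5 lists what remains open. All proofs are in the Appendix.

## 2. RISK OF THE BINNED VARIOGRAM

### 2.1 Model and assumptions

Fix $\alpha>1$, put $\ell=\lceil\alpha\rceil-1$, and let $L=N^\theta$ with $0\le\theta<\alpha$. The class $\mathcal G$ consists of the trends $g(x)=G(x/N)$, where the derivatives of $G$ on $[0,1]^d$ up to order $\ell$ are bounded by $L$, and those of order $\ell$ are Hölder continuous with exponent $\alpha-\ell$ and constant $L$. Two scales matter:

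$$\mu=L/N,\qquad \eta=L/N^\alpha.$$

First differences of $g$ are $O(\mu)$, and differences of order above $\ell$ are $O(\eta)$. The case $L=1$ is that of [2]. The case $L=N$ keeps the slope per grid step bounded, without forcing it to vanish as the domain expands.

The parameter $\phi$ ranges over a compact convex subset of a Euclidean space with nonempty interior. Write $e_1$ for the first coordinate vector. We assume the following.

**A1:** The map $\phi\mapsto C(\cdot;\phi)\in\ell^1(\mathbb Z^d)$ is continuously differentiable, and every spectral density in the family is strictly positive.

**A2:** The map $\phi\mapsto\{C(ke_1;\phi)\}_{k\ge0}$ is one-to-one, and so is its derivative at each $\phi$.

**A3:** For each fixed $m$ and all large $N$, at least $c_mN^d$ sites $x$ satisfy $x+\{-m,\dots,m\}^d\subset\mathcal X$, where $c_m>0$.

The exponential model of [2], with its parameters in a compact rectangle of the positive quadrant, satisfies A1 and A2.

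Let $\mathcal L\subset\mathbb Z^d\setminus\{0\}$ be a set of $M$ lags that contains at most one of each pair $\pm h$. As in [2], it does not depend on $N$. For a function $f$ on $\mathcal X$, define

$$T_f(h)=\sum_{x:\ x,\,x+h\in\mathcal X}\{f(x+h)-f(x)\}^2,$$

and let $n_h$ be the number of terms. The binned variogram is $S(h)=T_y(h)/n_h$, $h\in\mathcal L$. Its expectation is $\gamma(h;\phi)+T_g(h)/n_h$, where $\gamma(h;\phi)=2\{C(0;\phi)-C(h;\phi)\}$.

We compare

$$R=\inf_{\widehat\phi(y)}\ \sup_{\phi,\,g\in\mathcal G}E|\widehat\phi-\phi|,\qquad R(\mathcal L)=\inf_{\widehat\phi(S)}\ \sup_{\phi,\,g\in\mathcal G}E|\widehat\phi-\phi|.$$

Estimators may depend on the design, $\alpha$ and $L$. Lower bounds for $R(\mathcal L)$ also apply when the lags are pooled into distance classes. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $N$, and refer to large $N$.

### 2.2 The benchmark from the variogram cloud

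Put $r=2\ell+2$. Let $\Delta_j$ be the forward difference in coordinate $j$, and let $D_s=\prod_{j\le s}\Delta_j^{2r}$. We identify $\mathbb Z^s$ with the first $s$ coordinates of $\mathbb Z^d$.

**Lemma 1.** *Under A1–A2 there is $k_0$ such that, for each $1\le s\le d$, the vector $\Gamma_s(\phi)=\{(D_sC)(k;\phi):k\in\{0,\dots,k_0\}^s\}$ satisfies $|\Gamma_s(\phi)-\Gamma_s(\phi')|\gtrsim|\phi-\phi'|$.*

Set $m_0=k_0+2r$. Each of our estimators minimizes $|U-\Gamma(\cdot)|$ for a statistic $U$ and a continuous map $\Gamma$ with the property in Lemma 1. By the triangle inequality,

$$|\widehat\phi-\phi|\lesssim|U-\Gamma(\phi)|.\tag{2}$$

**Proposition 1.** *Under A1–A3, $R\asymp n^{-1/2}+\eta^2$. This rate is attained by a function of the variogram cloud at the lags $e_1,\dots,m_0e_1$.*

Proposition 1 is only a benchmark. It extends the independent-error rate of [3, 12, 17], and its lower bound adapts the moment matching used in [17].

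### 2.3 A lower bound from unbalanced sites

Define the *imbalance* of a site $x\in\mathcal X$ at lag $h$ by

$$\psi_h(x)=1_{\mathcal X}(x-h)-1_{\mathcal X}(x+h).$$

Let $\Psi$ be the $n\times M$ matrix of these numbers, and let $B$ be the smallest eigenvalue of $\Psi^{\mathrm T}\Psi$. For a linear trend $g_*(x)=\mu a^{\mathrm T}x$ and any function $u$, expanding the squares gives

$$T_{g_*+u}(h)-T_{g_*-u}(h)=4\mu\,(a^{\mathrm T}h)\sum_{x\in\mathcal X}u(x)\psi_h(x).\tag{3}$$

The sum is $n_h$ times the difference between the head and tail means of $u$, quantities familiar from [9].

A ripple $u$ of height $\eta$ contributes only $\eta^2$ per site on its own. On a slope, it contributes $\mu\eta$ at each unbalanced site. If the columns of $\Psi$ are independent, these contributions can be shaped to imitate any small change in the variogram. The slope amplifies the noise at the same sites.

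**Theorem 1.** *Under A1–A3, every fixed set of lags satisfies $R(\mathcal L)\gtrsim\rho(B)$, where*

$$\rho(B)=\min\Big\{1,\ n^{-1/2}+\eta^2+\frac{\mu\eta B}{n}+\frac{\mu B^{1/2}}{n}\Big\}.$$

## 3. RATES FOR PARTICULAR DESIGNS

### 3.1 Complete cubes

Let $\mathcal L_{m,s}$ consist, up to sign, of the lags with $|h|_\infty\le m$ and at most $s$ nonzero coordinates. Thus $s=1$ gives the axial variograms and $s=d$ gives all directions.

**Theorem 2.** *Assume A1–A2, and let $\mathcal X=\{1,\dots,N\}^d$, $1\le s\le d$ and $m\ge m_0$. Then $R(\mathcal L_{m,s})\asymp\rho(N^{d-s})$, that is,*

$$R(\mathcal L_{m,s})\asymp\min\big\{1,\ n^{-1/2}+L^2N^{-2\alpha}+L^2N^{-\alpha-s-1}+LN^{-1-(d+s)/2}\big\}.$$

The rate is attained by matching

$$U_k=n^{-1}(D_sT_y)(k),\qquad k\in\{0,\dots,k_0\}^s,\tag{4}$$

to $n^{-1}D_s\{n_h\gamma(h;\phi)\}$, evaluated at $h=k$. Here $D_s$ acts on the lag and $T_y(0)=0$.

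This estimator follows [2] in discarding part of the variogram. It discards polynomials of higher degree, works with sums over pairs, and combines directions when $s>1$. The last point matters: each additional coordinate in the lags gains a factor $N$ in the third term.

### 3.2 Curved windows

On a curved boundary, combining directions no longer cancels the edge effect.

**Theorem 3.** *Assume A1–A2 and $d\ge2$. Let $\Omega\subset(0,1)^d$ be a convex body with $C^1$ boundary, and let $\mathcal X=\mathbb Z^d\cap N\Omega$. Let $\kappa$ be the number of lines parallel to $e_1$ that contain between $2$ and $2m_0$ sites. Then $\kappa\lesssim N^{d-2}$, and every fixed $\mathcal L\supset\{e_1,\dots,m_0e_1\}$ satisfies*

$$\rho(N^{d-1})\lesssim R(\mathcal L)\lesssim\rho(N^{d-1})+\kappa\mu^2/n.$$

*The lower bound holds for every fixed $\mathcal L$.*

The bounds match for all $\alpha$ and $\theta$ when $\kappa=0$. This happens, for large $N$, when $\Omega$ is a capsule, meaning a ball swept along a segment parallel to $e_1$. It also happens for a disc whose center and radius are integers in grid units.

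For every window in Theorem 3, $\kappa\mu^2/n\lesssim L^2N^{-4}$. Comparing exponents gives two sharp thresholds.

1. Binning preserves the rate at every amplitude if and only if $\alpha\le2$. When $\alpha>2$ and $\theta\ge1+\alpha/2$, it prevents uniform consistency.
2. For $L=1$, binning preserves the rate at every smoothness if and only if $d\le8$. For $d\ge9$, it loses a power of $n$ whenever $2<\alpha<d/2-2$.

### 3.3 Grids with missing sites

When sites are missing throughout the domain, $B$ can be of order $n$.

**Theorem 4.** *Assume A1–A2, and let $\mathcal L\supset\{e_1,\dots,m_0e_1\}$ be fixed.*

*(a) Retain each site of $\{1,\dots,N\}^d$ independently with a fixed probability $\pi\in(0,1)$, and compute risks conditionally on the design. If $\alpha\ne1+d/2$, the ratio of $R(\mathcal L)$ to*

$$\min\big\{1,\ n^{-1/2}+L^2N^{-\min(\alpha+1,\,2+d/2)}\big\}$$

*is bounded away from zero and infinity in probability. If $\alpha=1+d/2$, the lower bound is unchanged and the upper bound has an extra factor $\log N$.*

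*(b) For each $\varepsilon\in(0,1)$ there is a sequence of designs, not depending on $\mathcal L$, that satisfies A3, has $n\ge(1-\varepsilon)N^d$ for large $N$, and gives*

$$R(\mathcal L)\asymp\min\{1,\ n^{-1/2}+L^2N^{-2}\}.$$

The rate in (b) is attained by least squares that ignores the trend. On those designs no correction after binning improves the rate, however smooth the trend is.

## 4. EXAMPLE: A PLANAR SURVEY

The precipitation stations analyzed in [2] were rounded to a one-mile grid, so their design is an incomplete lattice. To see what incompleteness can cost, take $d=2$, $L=N$ and $1<\alpha<2$. Table 1 gives the resulting rates.

*Table 1. Minimax rates for $d=2$, $L=N$ and $1<\alpha<2$, under A1–A2 and with the lag sets of Theorems 2–4*

| Summary | Design | Rate | At $\alpha=3/2$ |
|---|---|---|---|
| Cloud | any design below | $n^{-1/2}+n^{1-\alpha}$ | $n^{-1/2}$ |
| Binned | square or smooth convex window | $n^{-1/2}+n^{1-\alpha}$ | $n^{-1/2}$ |
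| Binned | random deletions | $n^{(1-\alpha)/2}$ | $n^{-1/4}$ |
| Binned | deletions of Theorem 4(b) | $1$ | $1$ |

The boundary is harmless here, but the gaps are not. For $\alpha\le3/2$, losing any fixed fraction of the sites at random halves the exponent available from the binned variogram. Filtering before averaging, as in Proposition 1, restores it.

## 5. DISCUSSION AND EXTENSIONS

Correcting a variogram after binning is rate optimal in a range that depends on the geometry of the design. Outside that range the information is no longer in the bins, so no choice of weights or bias model recovers it. This agrees with the consistency result of [2], since all our rates tend to zero when $L=1$.

Three restrictions should be kept in mind. The number of lags is fixed, and we make no claim when it grows with $n$. The risks are worst cases for a given design, so the least favorable trend may depend on which sites are missing. The lower bounds do not cover variograms of residuals or robust variograms, which are not functions of $S$.

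Two gaps remain in the rates: the logarithm in Theorem 4(a) at $\alpha=1+d/2$, and the term in Theorem 3 due to short lines when $\alpha>2$.

## APPENDIX A

### A.1 Preliminaries

By A1, the covariance matrix $\Sigma_\phi$ of the errors has eigenvalues bounded away from zero and infinity. For $c\in\mathbb R^M$, write $\sum_hc_hT_f(h)=f^{\mathrm T}A_cf$, where the symmetric matrix $A_c$ acts by

$$(A_cf)(x)=\sum_hc_h\sum_{\pm}1_{\mathcal X}(x\pm h)\{f(x)-f(x\pm h)\}.\tag{5}$$

Its operator norm is $O(|c|)$. Its off-diagonal entries at lag $h$ equal $-c_h$, so A3 gives $\|A_c\|_F^2\asymp n|c|^2$. Therefore

$$\operatorname{var}(c^{\mathrm T}T_y)=2\operatorname{tr}\{(A_c\Sigma_\phi)^2\}+4g^{\mathrm T}A_c\Sigma_\phi A_cg\asymp n|c|^2+|A_cg|^2.\tag{6}$$

We also use the following interpolation fact. If $\max_{\mathcal X}|u|\le c_0\eta$ for a small constant $c_0$, then $u$ extends to a member of $\frac12\mathcal G$. To see this, place a smooth bump of radius $1/4$ and height $u(x)$ at each site.

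*Proof of Lemma 1.* Fix $s$ and suppose that no $k_0$ works. Then there are $\phi_i\ne\phi_i'$ such that

$$F_i=\{C(\cdot;\phi_i)-C(\cdot;\phi_i')\}/|\phi_i-\phi_i'|$$

satisfies $D_sF_i\to0$ at every point of $\{0,1,\dots\}^s$. Along a subsequence, $F_i$ converges in $\ell^1$ to some $F$, which is a normalized difference of two covariances or a directional derivative. By A2, $F$ does not vanish identically on $\{ke_1:k\ge0\}$.

A function on the orthant that tends to zero at infinity and is annihilated by $\Delta_j$ must be zero. Removing the factors of $D_s$ one at a time gives $F=0$ on the orthant, a contradiction. Take the largest $k_0$ over $s$. ∎

The next lemma reduces lower bounds to comparisons of two moments. General results on total variation convergence for Gaussian polynomials are in [13]; here a direct argument suffices.

**Lemma 2.** *Assume A1 and A3. Under $(\phi_j,g_j)$, $j=0,1$, with $g_j\in\mathcal G$, let $T_y$ have mean $\nu_j$ and covariance $V_j$. If $V_0\asymp V_1$ as quadratic forms and $|V_0^{-1/2}(\nu_1-\nu_0)|=O(1)$, then $R(\mathcal L)\gtrsim|\phi_1-\phi_0|$.*

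*Proof.* Under either hypothesis put $F=V_j^{-1/2}(T_y-\nu_j)$. For $t\in\mathbb R^M$, diagonalization gives

$$t^{\mathrm T}F=\sum_i\{\lambda_i(Z_i^2-1)+b_iZ_i\},\qquad 2q+|b|^2=|t|^2,$$

where the $Z_i$ are independent standard normal and $q=\sum\lambda_i^2$. The norm bounds on $A_c$ imply $4\max\lambda_i^2\le q/K$ for some $K\asymp n$ that does not depend on $t$. Hence $Ee^{\mathrm it^{\mathrm T}F}\to e^{-|t|^2/2}$ for each $t$, by Lyapunov's theorem.

Put $z=q/K$. Concavity of the logarithm gives $\frac14\sum\log(1+4\lambda_i^2)\ge K\log(1+z)$. Using also $e^{-v}\le(1+v/K)^{-K}$, we obtain

$$\begin{aligned}|Ee^{\mathrm it^{\mathrm T}F}|&=\prod_i(1+4\lambda_i^2)^{-1/4}\exp\Big\{-\frac{b_i^2}{2(1+4\lambda_i^2)}\Big\}\\&\le(1+z)^{-K}\Big\{1+\frac{|b|^2}{2K(1+z)}\Big\}^{-K}=\Big(1+\frac{|t|^2}{2K}\Big)^{-K}.\end{aligned}$$

The last expression decreases in $K$ and is integrable once $K\ge M$. Fourier inversion, dominated convergence and Scheffé's lemma show that the law of $T_y$ is within $o(1)$ of $N(\nu_j,V_j)$ in total variation.

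After a common affine transformation, the two normal laws range over a compact family of nondegenerate laws. Their overlap is therefore bounded below, and so is the overlap $\int\min(p_0,p_1)$ of the densities of $T_y$. Le Cam's inequality,

$$\max_jE_j|\widehat\phi-\phi_j|\ge\tfrac12|\phi_1-\phi_0|\int\min(p_0,p_1),$$

finishes the proof. ∎

In all lower bounds below, $\phi_0$ is a fixed interior point and $|\phi_1-\phi_0|=\delta$ is small. We write

$$v=\big(n_h\{\gamma(h;\phi_1)-\gamma(h;\phi_0)\}\big)_{h\in\mathcal L},\qquad |v|\lesssim n\delta.$$

### A.2 Proof of Proposition 1

For $0\le k\le k_0$, let $U_k$ be the average of

$$(\Delta_1^ry)(x)\,(\Delta_1^ry)\{x+(k+r)e_1\}$$

over the sites $x$ with $x+\{0,\dots,m_0\}e_1\subset\mathcal X$. There are $\asymp n$ such sites. A product of two contrasts satisfies

$$\Big(\sum a_iy_i\Big)\Big(\sum b_jy_j\Big)=-\frac12\sum_{i,j} a_ib_j(y_i-y_j)^2,$$

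so $U_k$ is a function of the stated cloud. Since $r$ is even and $\Delta_1^rg=O(\eta)$, its mean is $(D_1C)(k;\phi)+O(\eta^2)$. Its variance is $O(1/n)$. Now apply (2).

For the lower bound, write $\Sigma_j=\Sigma_{\phi_j}$. By A1, the absolute row sums of $\Sigma_1-\Sigma_0$ are at most $b/2$, where $b$ is a constant multiple of $\delta$. With $g=0$, the Kullback–Leibler divergence between the hypotheses is $O(n\delta^2)$. Hence $R\gtrsim n^{-1/2}$.

Next let $\delta$ be a small multiple of $\eta^2$, and set

$$H_0=(bI+\Sigma_1-\Sigma_0)^{1/2},\qquad H_1=b^{1/2}I.$$

Then $\Sigma_0+H_0^2=\Sigma_1+H_1^2$. By the binomial series, both matrices have absolute row sums $O(b^{1/2})$.

Let $\xi$ have independent entries with a finitely supported law that shares its first $q-1$ moments with $N(0,1)$. Such a law is given by Gaussian quadrature. Under hypothesis $j$ take the random trend $H_j\xi$, which belongs to $\mathcal G$ by the interpolation fact.

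Choose $\tau^2\asymp1/b$ with $\Sigma_j-\tau^2H_j^2\ge0$ for both $j$. We may write $y=H_j(\xi+\tau Z)+Z'$, with $Z$ standard normal and $Z'$ an independent normal vector of covariance $\Sigma_j-\tau^2H_j^2$. A Taylor expansion of the normal density in $L^1$ shows that each entry of $\xi+\tau Z$ is within $O(\tau^{-q})$ of $N(0,1+\tau^2)$ in total variation.

Thus both mixtures are within $O(n\eta^q)$ of the same normal law. This tends to zero when $q>d/(\alpha-\theta)$, and Le Cam's inequality gives $R\gtrsim\eta^2$. ∎

### A.3 Proof of Theorem 1

Choose $a$ with $a^{\mathrm T}h\ne0$ for all $h\in\mathcal L$, small enough that $g_*\in\frac12\mathcal G$. Let $\Lambda$ be the diagonal matrix with entries $a^{\mathrm T}h$. By (5), $A_cg_*=\mu\Psi\Lambda c$. If $\max|u|\le1$, then $|A_cu|^2\lesssim n|c|^2$. So (6) shows that, under the trends $g_*\pm u$ and for every $\phi$,

$$\operatorname{var}(c^{\mathrm T}T_y)\asymp n|c|^2+\mu^2|\Psi\Lambda c|^2\gtrsim(n+\mu^2B)|c|^2.\tag{7}$$

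First compare $(\phi_0,g_*)$ with $(\phi_1,g_*)$. The means differ by $v$. By (7), Lemma 2 applies when $\delta$ is a small multiple of $\min\{1,(n+\mu^2B)^{1/2}/n\}$.

Next suppose $B>0$, and set

$$u=(4\mu)^{-1}\Psi(\Psi^{\mathrm T}\Psi)^{-1}\Lambda^{-1}v.$$

The entries of $\Psi$ are bounded, so $\max|u|\lesssim n\delta/(\mu B)$. If $\delta$ is a small multiple of $\min(1,\mu\eta B/n)$, then $g_*\pm u\in\mathcal G$. By (3), the mean of $T_y$ is exactly the same under $(\phi_0,g_*+u)$ and $(\phi_1,g_*-u)$. The covariances are comparable by (7), so Lemma 2 applies again.

These two bounds and $R(\mathcal L)\ge R$ prove the theorem. ∎

### A.4 The trend contribution on a cube

**Lemma 3.** *Let $Y\subset\mathbb Z^s$ be a lattice cube of side $N'>2m_0$, and compute $T_f$ on $Y$. Suppose that, on the convex hull of $Y$, the first derivatives of $g$ are $O(\mu)$ and its derivatives of order $\ell$ have $(\alpha-\ell)$-Hölder constant $O(\eta)$. For $k\in\{0,\dots,k_0\}^s$, write $Q(f)=(D_sT_f)(k)=f^{\mathrm T}Af$ with $A$ symmetric. Then, uniformly in $N'$,*

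$$|Q(g)|\lesssim|Y|\eta^2+\mu\eta,\qquad |Ag|^2\lesssim|Y|\eta^2+\mu^2.$$

*Proof.* We have $Q(f)=\sum c_hT_f(h)$ over $h\in\{0,\dots,m_0\}^s$, where $c_h$ is a product of one-dimensional difference coefficients of order $2r$. Call a site a *corner site* if each of its coordinates is among the first $m_0$ or the last $m_0$ values. There are boundedly many corner sites.

At any other site $x$, there is a coordinate $j$ for which $1_Y(x\pm h)$ does not depend on $h_j$. Summing over $h_j$ first has two consequences:

(i) $(Af)(x)$ is a bounded combination of differences of $f$ of order $2r$ along axis $j$;

(ii) $\sum_hc_h\{1_Y(x+h)+1_Y(x-h)\}=0$.

By (i), $Ag=O(\eta)$ away from the corner sites. At corner sites, $Ag=O(\mu)$ by (5). This proves the second bound.

We next construct a polynomial $p$, of degree at most $2\ell+1$ in each variable, whose derivatives up to total order $\ell$ agree with those of $g$ at all vertices of $Y$. Start with the Taylor polynomial of degree $\ell$ at one vertex. Add the tensor-product Hermite interpolant of the remainder, prescribing zero for the mixed derivatives of total order above $\ell$.

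After rescaling to the unit cube, the remainder has Hölder norm $O(\eta N'^{\alpha})$, and hence so does its interpolant. It follows that $w=g-p$ has differences of order $r$ that are $O(\eta)$, and that $w=O(\eta)$ within any bounded distance of a vertex. We bound the three terms of

$$Q(g)=Q(p)+2w^{\mathrm T}Ap+Q(w).$$

The sum $T_p(h)$ runs over a box with sides $N'-h_j$. It is therefore a polynomial of degree at most $4\ell+3<2r$ in each $h_j$, and $Q(p)=0$.

By (i), $Ap$ vanishes away from the corner sites. At those sites $Ap=Ag-Aw=O(\mu)$. Thus $w^{\mathrm T}Ap=O(\mu\eta)$.

Finally, extend $w$ by zero to a function $W$ on $\mathbb Z^s$, and put $P=\prod_{j\le s}\Delta_j^r$. Expanding the squares and using (ii) gives

$$Q(w)=O(\eta^2)-2\sum_{x\in\mathbb Z^s}W(x)(P^2W)(x+k).$$

The adjoint of $P$ is a translate of $P$, so the sum is at most $|PW|^2$ in absolute value. If the stencil $x+\{0,\dots,r\}^s$ stays within the range of $Y$ in some coordinate, then $(PW)(x)$ is a bounded combination of differences of $w$ of order $r$. Otherwise the stencil meets $Y$ only at corner sites. In both cases $(PW)(x)=O(\eta)$. As $PW$ is supported on $O(|Y|)$ points, $|Q(w)|\lesssim|Y|\eta^2$. ∎

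### A.5 Proof of Theorem 2

*Upper bound.* Divide the grid into $N^{d-s}$ cubes in the first $s$ coordinates and apply Lemma 3 to each. The trend contributes $O(\eta^2+\mu\eta N^{-s})$ to the mean of (4). By (6), the standard deviation of (4) is $O(n^{-1/2}+\mu N^{(d-s)/2}/n)$.

Since $n_h/n\to1$, the map fitted to (4) differs from $-2\Gamma_s$ by a map whose Lipschitz constant tends to zero. So (2) applies. The risk is also $O(1)$, because the parameter set is bounded.

*Lower bound.* By Theorem 1, it suffices to show that $B\gtrsim N^{d-s}$. Call a coordinate of a site *extreme* if it is among the first $m$ or last $m$ values. The row of $\Psi$ at a site depends only on which coordinates are extreme and on their positions relative to the ends. Each such pattern with at most $s$ extreme coordinates occurs at $\gtrsim N^{d-s}$ sites. We show that the corresponding rows, which do not depend on $N$, span $\mathbb R^M$.

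Suppose $c\ne0$ is orthogonal to all of them. Among the lags with $c_h\ne0$, choose $h^*$ whose support $I$ has the largest size. Reflecting the cube, assume $h_j^*>0$ for $j\in I$. Consider sites with $1\le x_j\le m+1$ for $j\in I$ and no extreme coordinate outside $I$. At these sites,

$$\psi_h(x)=\prod_{j\in I}1(x_j>h_j)-\prod_{j\in I}1(x_j>-h_j).$$

Apply $\prod_{j\in I}\Delta_j$ in $x$ and evaluate at $x_I=h_I^*$. The result is $1(h_I=h_I^*)-1(h_I=-h_I^*)$. By the choice of $I$, the only lag with $c_h\ne0$ that contributes is $h^*$. Hence $c_{h^*}=0$, a contradiction. ∎

### A.6 Proof of Theorem 3

*Upper bound.* A3 holds because $\Omega$ has interior points, and $n_h/n\to1$. Use (4) with $s=1$. Each line parallel to $e_1$ meets $\mathcal X$ in an interval, and at most $N^{d-1}$ lines meet $\mathcal X$.

Lemma 3 applies to lines with more than $2m_0$ sites. Lines with one site contribute nothing. Each of the remaining $\kappa$ lines contributes $O(\mu^2)$ to both $|Q(g)|$ and $|Ag|^2$. The bound now follows as in A.5.

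The length of the chord of $\Omega$ parallel to $e_1$ is a nonnegative concave function on the projection $\Omega'$ of $\Omega$, and it is positive in the interior. It is therefore at least a constant times the distance to $\partial\Omega'$. So the short lines project to within $O(1)$ of $N\partial\Omega'$, and $\kappa\lesssim N^{d-2}$.

*Lower bound.* We show that $B\gtrsim N^{d-1}$. Every unit vector is an inward normal of $\Omega$ at some point. Choose a point $x_0$ whose normal $\nu$ has rationally independent coordinates. Orient and order the lags so that $t_i=\nu^{\mathrm T}h_i$ satisfies $0=t_0<t_1<\dots<t_M$. Let $3\varepsilon$ be the smallest gap in this sequence.

The set $\nu^{\mathrm T}\mathbb Z^d$ is dense in $\mathbb R$. Hence there is a constant $\omega$ such that, for every $b\in\mathbb R^d$ and every $i$, some lattice point $x$ satisfies

$$|x-b|\le\omega,\qquad t_{i-1}+\varepsilon<\nu^{\mathrm T}(x-b)<t_i-\varepsilon.\tag{8}$$

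Because the boundary is $C^1$, there is a neighborhood $\mathcal U$ of $x_0$ in $\partial\Omega$ with the following property for large $N$. If $b\in N\mathcal U$ and $|z-b|\le\omega+\max|h_j|$, then $z$ lies in $N\Omega$ when $\nu^{\mathrm T}(z-b)>\varepsilon$, and outside it when $\nu^{\mathrm T}(z-b)<-\varepsilon$.

For such $b$, the point $x$ in (8) is a site, and $\psi_{h_j}(x)=-1(j\ge i)$. As $i$ varies, these rows form a fixed basis of $\mathbb R^M$. The set $N\mathcal U$ contains $\gtrsim N^{d-1}$ points at mutual distances above $2\omega$, so each row occurs $\gtrsim N^{d-1}$ times. Apply Theorem 1. ∎

### A.7 Proof of Theorem 4

We need a second source of confounding, which uses only very smooth trends. Let $\chi\ne0$ be a smooth function with small support and small Hölder norm. Put

$$f_i(x)=L\chi\{(x-z_i)/N\},\qquad i=0,\dots,M,$$

where $z_i\in\mathbb Z^d$. We place the supports at distances $\gtrsim N$ from each other and from the boundary of the grid.

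**Lemma 4.** *Assume A1 and A3. Let $\sigma$ be the smallest singular value of the matrix with columns $T_{f_i}-T_{f_0}$, $i=1,\dots,M$. Then $R(\mathcal L)\gtrsim\min(1,\sigma/n)$.*

*Proof.* For $t_i\in[1/4,3/4]$, the trend $g_t=\sum t_i^{1/2}f_i$ belongs to $\mathcal G$. Since the supports are separated,

$$T_{g_t}=\sum t_iT_{f_i},\qquad |A_cg_t|^2=\sum t_i|A_cf_i|^2.$$

By (6), all these trends give comparable covariances for $T_y$.

Pair $\phi_0$ with $t_i\equiv1/2$. Pair $\phi_1$ with $t_i=1/2+\beta_i$, where $\beta_0=-\sum_{i\ge1}\beta_i$ and $\sum_{i\ge1}\beta_i(T_{f_i}-T_{f_0})=-v$. The means of $T_y$ then agree. All $|\beta_i|\le1/4$ when $\delta$ is a small multiple of $\min(1,\sigma/n)$, and Lemma 2 applies. ∎

*Lower bound in (a).* Let $\zeta_x$ be the retention indicators. By the law of large numbers, A3 holds almost surely and $N^{-d}\Psi^{\mathrm T}\Psi\to2\pi^2(1-\pi)I$ in probability. Theorem 1 gives the terms $n^{-1/2}$ and $\mu\eta=L^2N^{-\alpha-1}$.

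For large $N$, the vectors $T_{f_i}$ are independent and identically distributed. Moreover,

$$\mu^{-2}T_{f_0}(h)=\sum_xa_h(x)\zeta_x\zeta_{x+h},$$

with bounded coefficients satisfying $\sum_xa_h(x)^2\asymp N^d$. The products $(\zeta_x-\pi)(\zeta_{x+h}-\pi)$ are orthogonal to one another and to all linear terms. So the covariance matrix of $\mu^{-2}N^{-d/2}T_{f_0}$ has eigenvalues bounded away from zero and infinity.

By the central limit theorem for bounded arrays with finite-range dependence, every subsequence has a further subsequence along which the matrix in Lemma 4, divided by $\mu^2N^{d/2}$, converges to a Gaussian matrix with a density. That limit is almost surely nonsingular, so $\mu^2N^{d/2}/\sigma=O_p(1)$. Lemma 4 gives the remaining term, $\mu^2N^{-d/2}=L^2N^{-2-d/2}$.

*Upper bound in (a).* Fix $h=ke_1$ with $1\le k\le m_0$. Put $f(x)=\{g(x+h)-g(x)\}^2$, and let $\bar f$ be its average over all pairs in the complete grid. Then

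$$T_g(h)/n_h-\bar f=n_h^{-1}\sum_x(\zeta_x\zeta_{x+h}-\pi^2)\{f(x)-\bar f\}.\tag{9}$$

As a function of $x/N$, $(f-\bar f)/\mu^2$ lies in a fixed Hölder ball of smoothness $\beta=\alpha-1$. That ball has entropy $O(t^{-d/\beta})$ at radius $t$ in the supremum norm [16, Theorem 2.7.1].

Split the sum in (9) by the parity of $\lfloor x_1/k\rfloor$. Within each part the multipliers are independent, bounded and centered. Approximate the ball by a net of radius $N^{-\beta}$ and apply the entropy integral bound for sub-Gaussian processes [16, Corollary 2.2.8]. The expected supremum over $g$ of the absolute value of the sum is at most a constant times

$$\mu^2\Big\{N^{d-\beta}+N^{d/2}\int_0^1\max(t,N^{-\beta})^{-d/(2\beta)}\,dt\Big\}\lesssim\mu^2N^d\varepsilon_N.$$

Here $\varepsilon_N=N^{-\min(\beta,d/2)}$, multiplied by $\log N$ if $\beta=d/2$. Thus (9) is $O_p(\mu^2\varepsilon_N)$, uniformly in $g$.

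Now let $U$ consist of the differences of order $2r$ of the sequence $(1-k/N)S(ke_1)$, taken at $0,\dots,k_0$, with $S(0)=0$. Fit the same differences of $(1-k/N)\gamma(ke_1;\phi)$. The quantity $(1-k/N)\bar f$ equals $N^{-d}$ times the value of $T_g(ke_1)$ on the complete grid. By Lemma 3 and (9), the bias of $U$ is $O_p(\eta^2+\mu\eta/N+\mu^2\varepsilon_N)$. By (6), its standard deviation is $O\{(1+\mu)n^{-1/2}\}$.

Since $\varepsilon_N\ge\max(N^{1-\alpha},N^{-d/2})$, both are $O_p(n^{-1/2}+\mu^2\varepsilon_N)$. Apply (2).

*Proof of (b).* There are countably many pairs $(h,J)$ of a nonzero lag and an integer $J>4|h|_\infty$. Assign to them disjoint closed cubes $K_{h,J}$, all inside one cube in $(0,1)^d$ of volume less than $\varepsilon$. Delete from $NK_{h,J}$ the sites of $\{0,h\}+J\mathbb Z^d$. The resulting design satisfies A3 and has the stated size.

Given $\mathcal L=\{h_1,\dots,h_M\}$, let $m=\max|h_i|_\infty$ and $h_0=(m+1)e_1$, and fix $J>4(m+1)$. Place $f_i$ in the interior of $NK_{h_i,J}$. There, the deletions destroy $4-1(h=h_i)$ pairs at lag $h\in\mathcal L$ in each period cell. Passing to Riemann sums,

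$$T_{f_i}(h)-T_{f_0}(h)=\mu^2N^dJ^{-d}\Big\{1(h=h_i)\int(h^{\mathrm T}\nabla\chi)^2+o(1)\Big\}.$$

The integrals are positive, so $\sigma\asymp\mu^2n$. Lemma 4 and Proposition 1 give the lower bound.

For the upper bound, fit $\gamma(ke_1;\phi)$ directly to $S(ke_1)$, $1\le k\le m_0$. Lemma 1 shows that (2) applies. The bias is $O(\mu^2)$, and the standard deviation is $O\{(1+\mu)n^{-1/2}\}=O(n^{-1/2}+\mu^2)$. ∎

## REFERENCES

[1] Azaïs, J.-M., Bachoc, F., Lagnoux, A., and Nguyen, T. M. N. (2020). Semi-parametric estimation of the variogram scale parameter of a Gaussian process with stationary increments. arXiv:1806.03135.

[2] Bliznyuk, N., Carroll, R. J., Genton, M. G., and Wang, Y. (2012). Variogram estimation in the presence of trend, *Statistics and Its Interface* **5**, 159–168.

[3] Cai, T. T., Levine, M., and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design, *Journal of Multivariate Analysis* **100**, 126–136.

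[4] Chan, K. W. (2022). Optimal difference-based variance estimators in time series: a general framework, *Annals of Statistics* **50**, 1376–1400.

[5] Dahlhaus, R. and Künsch, H. (1987). Edge effects and efficient parameter estimation for stationary random fields, *Biometrika* **74**, 877–882.

[6] Dai, W., Tong, T., and Zhu, L. (2017). On the choice of difference sequence in a unified framework for variance estimation in nonparametric regression, *Statistical Science* **32**, 455–468.

[7] Guyon, X. (1982). Parameter estimation for a stationary process on a d-dimensional lattice, *Biometrika* **69**, 95–105.

[8] Hall, P. and Van Keilegom, I. (2003). Using difference-based methods for inference in nonparametric regression with time series errors, *Journal of the Royal Statistical Society, Series B* **65**, 443–456.

[9] Isaaks, E. H. and Srivastava, R. M. (1988). Spatial continuity measures for probabilistic and deterministic geostatistics, *Mathematical Geology* **20**, 313–341.

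[10] Lahiri, S. N., Lee, Y., and Cressie, N. (2002). On asymptotic distribution and asymptotic efficiency of least squares estimators of spatial variogram parameters, *Journal of Statistical Planning and Inference* **103**, 65–85.

[11] Matheron, G. (1973). The intrinsic random functions and their applications, *Advances in Applied Probability* **5**, 439–468.

[12] Munk, A., Bissantz, N., Wagner, T., and Freitag, G. (2005). On difference-based variance estimation in nonparametric regression when the covariate is high dimensional, *Journal of the Royal Statistical Society, Series B* **67**, 19–41.

[13] Nourdin, I., Nualart, D., and Poly, G. (2013). Absolute continuity and convergence of densities for random vectors on Wiener chaos, *Electronic Journal of Probability* **18**, no. 22.

[14] Starks, T. H. and Fang, J. H. (1982). The effect of drift on the experimental semivariogram, *Mathematical Geology* **14**, 309–319.

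[15] Tong, T. and Wang, Y. (2005). Estimating residual variance in nonparametric regression using least squares, *Biometrika* **92**, 821–830.

[16] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

[17] Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression, *Annals of Statistics* **36**, 646–664.
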